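# The Price of Rank Uncertainty for Separable Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

A payoff depends on a decision and on an unknown rank of $n$ candidates. Every pair is compared $m$ times, with an unknown pair-specific accuracy of at least $p>1/2$. We ask how conservative robust optimization must be if its guarantee is to hold for all such accuracies. Fix $m$ and $p$, and let the accuracies be drawn independently from any law $\nu$ other than the noiseless one. For every payoff that is a sum over candidates, we show that the answer is $\lambda V+R$, up to constants and factors $\lambda^{-\varepsilon}$ and $n^{\varepsilon}$. Here $V$ and $R$ measure the effect on the payoff of adversarial and of random adjacent swaps, and $\lambda=\lambda_m(\nu)$ is the value of a one-dimensional moment problem. One procedure attains this bound without knowing $\nu$.

If the accuracies take at most $m/4$ values, then $\lambda=0$. In that case every confidence set chosen independently of the payoff is too conservative, on some payoffs, by a factor $n^{1/2-o(1)}$. For two-decision problems with Lipschitz payoffs and arbitrary accuracies, with $n\to\infty$ before $m\to\infty$, the minimax regret per candidate is $((1-p)/p)^{m/2+o(m)}$. Plug-in and robust rules that aggregate the comparisons before seeing the payoff achieve only $(4p(1-p))^{m/2+o(m)}$.

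**Keywords:** data-driven optimization, rank aggregation, robust optimization, moment problems.

## 1 Introduction

Many allocation problems reward a candidate according to its position in an order that is observed only through noisy comparisons. Zeng, Wang and He (2022) model such a problem as

$$\max_{x\in\mathcal G}\ h(\pi^*(\boldsymbol v),x), \tag{1}$$

where the values $v_1,\dots,v_n$ are known and the rank $\pi^*$ is not. They assume only that each comparison is correct with probability at least $p>1/2$. They collect the ranks of high relaxed likelihood in an uncertainty set, prove that this set covers $\pi^*$, and optimize against its worst member.

Coverage makes the robust value a trustworthy lower bound on the payoff. It does not say how much payoff the bound gives away, or whether another set would give away less. It also leaves open whether the comparisons should be aggregated before the payoff is examined.

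We answer these questions for *separable* payoffs, which are sums of one term per candidate. This class includes the linear, square-root and advertising payoffs of Zeng et al. Throughout, every pair is compared $m$ times, and $m$ and $p$ are fixed as $n$ grows. There are three contributions.

1. **The price of each payoff.** For every separable payoff and every law of independent, noisy accuracies, Theorem 1 determines the least conservatism of a valid uncertainty set. The bounds match up to constants and the factors $\lambda^{-\varepsilon}$ and $n^\varepsilon$.

2. **A sharp threshold in the number of repetitions.** Suppose that all pairs happen to share an unknown accuracy in $(p,1)$, while the guarantee must still hold for arbitrary accuracies. For a natural mismatch cost, the best guarantee gives away $\Theta(n)$ when $m\le3$ and $n^{1/2+o(1)}$ when $m\ge4$. Corollary 1 locates the threshold for every accuracy law. A valid set that ignores the payoff gives away $\Omega(n)$ on some mismatch cost, for every $m$ (Theorem 2).

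3. **Decisions are easier than ranks.** Theorem 3 finds the exact exponent in $m$ of the minimax regret for two-decision problems with Lipschitz payoffs, as $n\to\infty$. It does so both for unrestricted rules and for rules that aggregate first and optimize second. For $p=1/2+\eta$ with $\eta$ small, the two exponents are about $2\eta$ and $2\eta^2$.

The errors of an estimated rank can all push the payoff in one direction. We make them cancel by using signed weights, and we estimate a bound on the remaining bias from the same data. The obstacle is that the payoff is a high-degree function of the pairwise orders, so direct debiasing has an enormous variance. We show that, near an optimal aggregate rank, the event "candidate $i$ is among the top $k$" is computed exactly, with high probability, by a polynomial of degree $O(\sqrt{\log n})$.

Section 2 discusses earlier work and Section 3 defines the price of a payoff. Section 4 constructs the uncertainty set and states the main theorem. Section 5 treats computation, Section 6 compares decision methods, and Section 7 concludes.

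## 2 Related Works

### 2.1 Rank Aggregation

Braverman and Mossel (2008) show that, for constant accuracy, a rank with the fewest upsets can be found in polynomial time and displaces every candidate by $O(\log n)$, with high probability. Our Lemma 2 is a local form of their bootstrap argument. Mao et al. (2018) determine the minimax Kendall error, and Geissmann et al. (2025) give fast algorithms. Gao et al. (2021) study inference under the parametric Bradley–Terry–Luce model. These works measure the error of the rank. Theorems 2 and 3 show that improving the rank estimate, or a payoff-independent confidence set, cannot give the bounds obtained here.

### 2.2 Data-Driven Optimization

Gupta and Rusmevichientong (2021) show that estimate-then-optimize can be suboptimal in linear programs with many imprecisely estimated coefficients.

Our treatment of a single pair uses established tools. Polynomial majorants and the index of a measure belong to the Chebyshev–Markov moment theory (Karlin and Studden 1966). Polynomial debiasing and moment matching are standard in functional estimation (Cai and Low 2011; Polyanskiy and Wu 2019). They have recently been applied to repeated comparisons by heterogeneous users (Aiyer and Shao 2026) and to functionals of binomial mixtures (Ye 2026; arXiv:2612.48663). Conditioning on a noisy copy of the data is the data fission of Leiner et al. (2021).

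The estimation results above concern averages over separate units. In a rank, the position of each candidate depends on all the others. The new step is to reduce an arbitrary separable payoff on permutations to the scalar moment problem.

### 2.3 Robust Optimization

Van Parys et al. (2021) look for the least conservative predictor with a prescribed reliability, and identify it in the large-sample limit. We use a criterion of the same kind with a fixed number of samples per pair. Bertsimas et al. (2018) and Gupta (2019) show that feasibility guarantees can be obtained from sets much smaller than the usual high-probability regions. To our knowledge, no optimality result was available for the rank model of Zeng et al.

## 3 Problem Formulation

Let $n\ge3$, $m\ge1$, $p\in(1/2,1)$ and $\alpha\in(0,1/10]$. Each pair $\{i,j\}$ is compared $m$ times. The comparisons are independent, and each agrees with $\pi^*$ with an unknown probability $p_{ij}\in[p,1]$. We call $2p_{ij}-1$ the *margin* of the pair and put $\gamma=2p-1$.

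A separable payoff has the form

$$h(\pi,x)=\sum_{i=1}^n h_i(v_{\pi(i)},x)=\sum_{i=1}^n c_i(\pi(i),x).$$

The feasible set $\mathcal G$ is a compact metric space and each $c_i(k,\cdot)$ is continuous. No convexity is assumed. Procedures may be randomized and are assumed measurable.

A *certificate* is a data-dependent function $\hat h$ on $\mathcal G$. It is *valid* if, for every $\pi^*$ and all $p_{ij}\in[p,1]$,

$$\mathbb P\big(\hat h(x)\le h(\pi^*,x)\ \text{for all }x\big)\ge1-\alpha .$$

Its conservatism is

$$\operatorname{gap}(\hat h)=\sup_x\big(h(\pi^*,x)-\hat h(x)\big)_+ .$$

When $\hat h\le h(\pi^*,\cdot)$, the regret of a maximizer of $\hat h$ is at most this gap.

An uncertainty set $U\subseteq S_n$ with coverage $1-\alpha$ gives the valid certificate $\min_{\pi\in U}h(\pi,x)$, where $\min\emptyset=+\infty$. Conversely, a valid certificate gives the set

$$U=\{\pi: h(\pi,x)\ge\hat h(x)\ \text{for all }x\}, \tag{2}$$

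which has coverage $1-\alpha$ and no larger gap. Optimizing over certificates is therefore the same as optimizing over uncertainty sets.

For a law $\nu$ on $[\gamma,1]$, the *price of rank uncertainty* is

$$\Pi(h,\nu)=\inf_{\hat h\text{ valid}}\ \max_{\pi^*}\ \mathbb E\operatorname{gap}(\hat h),$$

where the margins are drawn independently from $\nu$. Validity is required for all accuracies, while performance is measured under $\nu$.

Two features of the payoff will determine its price. The effect of swapping candidates $i\ne j$ at positions $k$ and $k+1$ is

$$\delta_{ijk}(x)=c_i(k,x)+c_j(k+1,x)-c_i(k+1,x)-c_j(k,x).$$

A *swap system* $\mathcal S$ is a set of triples $s=(i,j,k)$ whose candidate pairs $\{i,j\}$ are disjoint and whose position pairs $\{k,k+1\}$ are disjoint. With independent uniform signs $\zeta_s$, define

$$V=\max_{\mathcal S}\sup_x\sum_{s\in\mathcal S}|\delta_s(x)|,\qquad R=\max_{\mathcal S}\ \mathbb E\sup_x\Big|\sum_{s\in\mathcal S}\zeta_s\delta_s(x)\Big| .$$

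Khintchine's inequality gives, for every swap system,

$$\sup_x\Big(\sum_{s\in\mathcal S}\delta_s(x)^2\Big)^{1/2}\le\sqrt2R,\qquad\text{and hence}\qquad V/\sqrt n\le R\le V. \tag{3}$$

Call a payoff *Lipschitz* if $|c_i(k+1,x)-c_i(k,x)|\le1$ for all $i,k,x$. A Lipschitz payoff with $N$ decisions has $V\le n$ and $R\le2\sqrt{n\log 2N}$.

**Example 1 (mismatch cost).** Let $v_k=k$. A firm can follow a plan that stocks $\pi_0(i)$ units for candidate $i$, where $\pi_0\in S_n$, with payoff $-\sum_i|\pi(i)-\pi_0(i)|$. Alternatively, it can outsource for a fixed fee $f$, with payoff $-f$. Here $V=\Theta(n)$ and $R=\Theta(\sqrt n)$.

## 4 Constructing Uncertainty Sets

Section 4.1 describes what repeated comparisons identify. Section 4.2 builds an estimator of the payoff, and Section 4.3 turns it into a certificate. All proofs are in the Electronic Companion.

### 4.1 Ranking Mechanism

Write the outcomes for $i<j$ as $Z_{ij1},\dots,Z_{ijm}\in\{\pm1\}$, where $+1$ means that $i$ wins. Their common mean $\theta_{ij}$ lies in

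$$\mathcal J=[-1,-\gamma]\cup[\gamma,1].$$

Put $\theta_{ji}=-\theta_{ij}$. Then $\theta_{ij}>0$ exactly when $\pi^*(i)<\pi^*(j)$.

Polynomials in $\theta_{ij}$ of degree at most $m$ have unbiased estimators, but $\operatorname{sgn}\theta_{ij}$ does not. A *bracket* is a pair $(H,\Gamma)$ of polynomials of degree at most $m$, with $H$ odd and $\Gamma$ even, such that

$$|H(t)-\operatorname{sgn}t|\le\Gamma(t)\qquad(t\in\mathcal J).$$

Define

$$\lambda_m(\nu)=\inf_{(H,\Gamma)}\int\Gamma\,d\nu\ \in[0,1].$$

The *index* $\iota(\nu)$ counts 4 for each support point of $\nu$ in $(\gamma,1)$ and 2 for each support point in $\{\gamma,1\}$. It may be infinite. Let $\bar\nu$ be the symmetric law on $\mathcal J$ whose absolute value has law $\nu$.

Let $\Lambda_m$ be the error of the best uniform approximation of $\operatorname{sgn}$ on $\mathcal J$ in degree $m$. Eremenko and Yuditskii (2007, Theorem 1) show that, for fixed $p$,

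$$\Lambda_m=\Theta\Big(m^{-1/2}\big((1-p)/p\big)^{m/2}\Big). \tag{4}$$

**Lemma 1.**

(a) *Some probability measure $\mu$ on $\mathcal J$ has the same first $m$ moments as $\bar\nu$ and satisfies $\int\operatorname{sgn}d\mu=\lambda_m(\nu)$.*

(b) *$\max_\nu\lambda_m(\nu)=\Lambda_m$.*

(c) *$\lambda_m(\nu)=0$ if and only if $m\ge\iota(\nu)$. In that case some bracket has $\Gamma=0$ on the support of $\nu$.*

(d) *For every bracket $(H,\Gamma)$ there is a bracket $(H_1,\kappa\Gamma)$ with $\deg H_1\le m-1$ and $\kappa=8(m+1)/(\gamma(1-\gamma^2))$.*

For example, if $m\ge2$, then $H=t/\gamma$ and $\Gamma=(t^2-\gamma^2)/(2\gamma^2)$ form a bracket whose width vanishes at accuracy $p$.

### 4.2 A Signed Estimator

**The pilot rank.** Independently for each $i<j$, let $Z'_{ij}$ equal $Z_{ij1}$ with probability $3/4$ and $-Z_{ij1}$ otherwise. Put $Z'_{ji}=-Z'_{ij}$. Let $\sigma$ maximize the score $\sum_{\sigma(i)<\sigma(j)}Z'_{ij}$, with a fixed tie-breaking rule. This is the relaxed maximum likelihood estimator (RMLE) of Zeng et al., applied to $Z'$.

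In the next lemma, candidates are labelled by their true ranks, and $I(k,u)=\{i:|i-k|\le10u\}$. A *scale* is a power of two that is at least $u_0$.

**Lemma 2.** *There are positive constants $K,C_0,c_0$ and a power of two $u_0$, depending only on $p$, with the following property. For each position $k$ and scale $u$ there is an event $\mathcal E(k,u)$, determined by the $Z'_{ij}$ with $i,j\in I(k,u)$, that fails with probability at most $C_0e^{-c_0u}$. Let $u_k$ be the least scale such that $\mathcal E(k,u)$ holds at all scales $u\ge u_k$. Then $u_k$ is finite, and the following hold at every scale $u\ge u_k$.*

(a) *$|\sigma(i)-i|\le u$ for $i\in I(k,u)$.*

(b) *If $i>k+10u$ then $\sigma(i)>k+8u$. If $i<k-10u$ then $\sigma(i)<k-8u$.*

(c) *If $|l-k|\le7u$, the sets $\{i:i\le l<\sigma(i)\}$ and $\{i:\sigma(i)\le l<i\}$ have a common size $t_l\le\sqrt{Ku}$. Their members satisfy $|\sigma(i)-l|\le u$.*

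**A polynomial for top-$k$ membership.** Fix a scale $w$ and set

$$r=\lfloor\sqrt{Kw}\rfloor,\qquad q=2r+1,\qquad d=6r+2,\qquad L=(12w+1)^d .$$

Let $\mathcal T_w=\{(i,k):1\le k<n,\ 0<|\sigma(i)-k|\le w\}$. For $(i,k)\in\mathcal T_w$, let

$$N_{ik}=\{j\ne i:|\sigma(j)-k|\le3w\}.$$

Call $j\in N_{ik}$ *left* if $\sigma(j)\le k$ and *right* otherwise. Call it *central* if $k-q<\sigma(j)\le k+q$. Define the bits

$$D_j=\tfrac12(1+\operatorname{sgn}\theta_{ij})\ \text{ for left }j,\qquad D_j=\tfrac12(1-\operatorname{sgn}\theta_{ij})\ \text{ for right }j. \tag{5}$$

Let $A$ and $B$ be the sums of the left and right bits, and let $A_0$ and $B_0$ be the corresponding sums of central bits. Consider the Boolean function

$$F(D)=\begin{cases}1,&A_0>r,\\ 0,&A_0\le r<B_0,\\ \mathbf 1\big\{A-B\ge\mathbf 1\{\sigma(i)>k\}\big\},&A_0,B_0\le r.\end{cases}$$

Expand $F$ as a multilinear polynomial, and delete every monomial with more than $2r$ non-central variables. Call the result $Q_{ik}$. Its coefficients depend on the data only through $\sigma$.

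**Lemma 3.** *The polynomial $Q_{ik}$ has degree at most $d$, and the absolute values of its coefficients sum to at most $L$. If $w\ge u_k$, then $Q_{ik}(D)=\mathbf 1\{\pi^*(i)\le k\}$.*

**Estimating the bits.** Fix a bracket with $\deg H\le m-1$. For a pair $i<j$, write $Z_l=Z_{ijl}$ and $z=Z'_{ij}$. For a polynomial $P(t)=\sum_{l\le m}P_lt^l$, write $P[Z]=\sum_lP_lZ_1\cdots Z_l$. Define

$$\hat H_{ij}=\frac{\big((1+zt/2)H\big)[Z]}{1+zZ_1/2},\qquad \hat\Gamma_{ij}=\frac32\cdot\frac{\Gamma[Z]}{1+zZ_1/2},$$

with $\hat H_{ji}=-\hat H_{ij}$ and $\hat\Gamma_{ji}=\hat\Gamma_{ij}$. The denominators correct for the use of $Z_1$ in the pilot, so that no comparison has to be discarded.

Define $\hat D$ by (5), with $\hat H_{ij}$ in place of $\operatorname{sgn}\theta_{ij}$. Put $a_{ik}=\delta_{i,\sigma^{-1}(k),k}$. The estimated payoff and the estimated bound on its bias are

$$\tilde h(x)=h(\sigma,x)+\sum_{(i,k)\in\mathcal T_w}a_{ik}(x)\Big(Q_{ik}(\hat D)-\mathbf 1\{\sigma(i)\le k\}\Big), \tag{6}$$

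$$\tilde b(x)=\sum_{(i,k)\in\mathcal T_w}|a_{ik}(x)|\,b_{ik},\qquad b_{ik}=L\sum_{\substack{S\subseteq N_{ik}\\1\le|S|\le d}}\ \prod_{j\in S}\hat\Gamma_{ij}. \tag{7}$$

### 4.3 Statistical Properties

The best bracket depends on the unknown accuracies, so we try many. Let $\mathcal B_n$ consist of the brackets with $\deg H\le m-1$ whose coefficients lie in $n^{-1}\mathbb Z\cap[-\log n,\log n]$. Put $c_1=c_0/4$, and let $w_n$ be the least scale that is at least $c_1^{-1}\log n$. Our certificate is

$$\hat h(x)=\max_{\text{scales }w\le w_n}\ \max_{(H,\Gamma)\in\mathcal B_n}\big\{\tilde h(x)-\tilde b(x)-\tau_w\big\},\qquad \tau_w=\frac{C_*}{\alpha}\,we^{-c_1w}V+\xi_nR. \tag{8}$$

**Proposition 1.** *There are a constant $C_*=C_*(p)$ and a sequence $\xi_n=n^{o(1)}$, depending only on $p,m,\alpha$, for which the following hold.*

(a) *The certificate (8) is valid.*

(b) *Suppose the margins are independent, possibly deterministic. Suppose some bracket in $\mathcal B_n$ has $\mathbb E\,\Gamma(\theta_{ij})\le\ell$ for all pairs, where $1/n\le\ell\le1$. Then, for every $\varepsilon\in(0,1)$,*

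$$\mathbb E\operatorname{gap}(\hat h)\le C(p,\alpha,\varepsilon)\,\ell^{1-\varepsilon}V+n^{o(1)}R .$$

*The same bound holds for $\mathbb E\sup_x|\tilde h(x)-h(\pi^*,x)|$, using that bracket and a scale determined by $\ell$ and $p$. The factor $n^{o(1)}$ depends only on $n,p,m,\alpha$.*

Draw $\theta$ from $\bar\nu$ and observe $m$ comparisons with mean $\theta$. Let $\beta=\beta(m,\nu)$ be the smallest posterior probability that either sign of $\theta$ can have. Then $\beta>0$ unless $\nu$ is *noiseless*, that is, concentrated at 1.

**Theorem 1.** *For every separable payoff, every margin law $\nu$ and every $\varepsilon\in(0,1)$,*

$$\max\Big\{\frac{\lambda_m(\nu)}5V-2R,\ \frac{\beta}{100}R\Big\}\ \le\ \Pi(h,\nu)\ \le\ C_1\lambda_m(\nu)^{1-\varepsilon}V+C_2n^{\varepsilon}R .$$

*The constant $C_1$ depends only on $p,\alpha,\varepsilon$. The constant $C_2$ depends only on $p,\alpha,\varepsilon,m,\nu$. The upper bound is achieved by (8), which does not use $\nu$.*

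Lemma 1(c) turns this into a dichotomy.

**Corollary 1.** *Fix $p,m,\alpha$ and a law $\nu$ that is not noiseless. There are constants $c,C>0$ such that, uniformly over separable payoffs,*

$$\begin{aligned}cR&\le\Pi(h,\nu)\le n^{o(1)}R&&\text{if }m\ge\iota(\nu),\\ cV&\le\Pi(h,\nu)\le CV+n^{o(1)}R&&\text{if }m<\iota(\nu).\end{aligned}$$

In Example 1, the price falls from $\Theta(n)$ to $n^{1/2+o(1)}$ exactly at $m=\iota(\nu)$. The threshold is $2$ when all accuracies equal $p$. It is $4k$ when they take $k$ values in $(p,1)$.

**Remark.** Only a small share of the pairs needs repetition. Suppose every pair is compared once and, independently with a fixed known probability $\rho$, is compared $m-1$ more times. Multiply $\hat H_{ij}$ and $\hat\Gamma_{ij}$ by $1/\rho$ on repeated pairs, and set them to zero elsewhere. Their conditional means are unchanged and their magnitudes grow by at most $1/\rho$. The upper bound of Theorem 1 therefore holds with $\xi_n$ and $C_2$ depending also on $\rho$. The lower bound holds because there are fewer data.

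## 5 An Algorithm for the Integrated Decision Problem

**Algorithm 1.**

1. Draw $Z'$ and compute the pilot rank $\sigma$.
2. For each scale $w\le w_n$ and each bracket in $\mathcal B_n$, compute all $Q_{ik}(\hat D)$ and $b_{ik}$.
3. Return a maximizer $\hat x$ of (8), together with the guarantee $\hat h(\hat x)$.

Fix $p$, $m$ and $\alpha$. The pilot comparisons are independent and have accuracy at least $1/2+\gamma/4$. By Braverman and Mossel (2008, Theorem 3 of the arXiv version), for any fixed $a>0$ a score-maximizing rank can be found in polynomial time except with probability $n^{-a}$. Our proofs apply to any maximizer chosen from $Z'$ and independent randomness.

The set $\mathcal B_n$ has at most $(2n\log n+1)^{m+1}$ members. Since $w=O(\log n)$ and $d=O(\sqrt{\log n})$, each $Q_{ik}$ and $b_{ik}$ has $n^{o(1)}$ terms. Thus $\hat h(x)$ can be evaluated with polynomially many arithmetic operations.

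Any upper bounds on $V$ and $R$ may be used in (8), and they then replace $V$ and $R$ in the upper bounds. In particular, Algorithm 1 is polynomial for an explicit list of decisions with Lipschitz payoffs. We make no claim about the cost of Step 3 over a continuous feasible set, since $\hat h$ need not be concave.

## 6 Applications

**Uncertainty sets that ignore the payoff.** The set (2) depends on $h$, and this dependence is necessary. A *relabelling* of $h$ is a payoff $\sum_ic_{g(i)}(\pi(i),x)$ with $g\in S_n$. It has the same $V$ and $R$ as $h$.

**Theorem 2.** *Let $U\subseteq S_n$ be computed from the comparisons alone and have coverage $1-\alpha$. For every separable payoff and every $\nu$, there are a relabelling and a true rank under which robust optimization over $U$ has expected gap at least $(1-\alpha)\beta V$.*

Suppose $\nu$ is not noiseless and $m\ge\iota(\nu)$. Then every such set loses a factor $n^{1/2-o(1)}$ on some instance of Example 1.

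The likelihood set of Zeng et al. can lose more. At $\alpha=0.05$ its radius is at least $0.87mn$, and an adjacent swap changes the relaxed likelihood by at most $m$. Take $h=-\pi(1)$ and $\pi^*(1)=1$. The gap of that set is at least $\lfloor0.87n\rfloor$, whereas $V=R=1$ and $\Pi\le n^{o(1)}$.

**Regret of aggregating first.** We now drop the coverage requirement and consider only the regret $\max_xh(\pi^*,x)-h(\pi^*,\hat x)$.

A *two-stage rule* first computes, without seeing $h$, a nonempty set $\mathcal A$ of probability distributions on $S_n$. We assume that $\mathcal A$ has a measurable selection. The rule then maximizes $\inf_{P\in\mathcal A}\mathbb E_{\pi\sim P}h(\pi,x)$. This class contains the plug-in, Bayesian, robust and distributionally robust rules whose first stage ignores the payoff.

Let $e_m=(4p(1-p))^{m/2+o(m)}$ be the error probability of a majority vote among $m$ comparisons of accuracy $p$, with ties broken by a fair coin.

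**Theorem 3.** *Let $v_k=k$. Consider the worst-case expected regret over true ranks and over separable Lipschitz payoffs with two decisions.*

(a) *Fix $m\ge2$ and suppose all accuracies equal $p$. Every two-stage rule has regret at least $(1/3-o(1))e_mn$. A rule that maximizes (6) has regret at most $n^{1/2+o(1)}$.*

(b) *Take the worst case also over all $p_{ij}\in[p,1]$, and divide the minimax regret by $n$. Its lower and upper limits as $n\to\infty$ are both*

$$\big(4p(1-p)\big)^{m/2+o(m)}\ \text{ among two-stage rules},\qquad \Big(\frac{1-p}{p}\Big)^{m/2+o(m)}\ \text{ among all rules}.$$

*Here $o(m)$ refers to $m\to\infty$ with $p$ fixed.*

The first rate is the one that appears in Theorem 1 of Zeng et al., and the plug-in RMLE already attains it. A payoff-independent uncertainty set cannot improve this exponent.

The estimator (6) is the expectation of the payoff under a *signed* measure on $S_n$ that does not depend on the payoff. The loss of two-stage rules therefore comes from summarizing the data by ranks or by nonnegative mixtures of ranks.

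## 7 Conclusion

For separable payoffs, the price of rank uncertainty has two parts. The term $R$ comes from sampling noise. The term $\lambda_m(\nu)V$ comes from what $m$ repetitions leave unidentified, and it vanishes at a sharp threshold. Approaching this price uniformly over payoffs requires an uncertainty set adapted to the payoff.

We have not removed the factors $\lambda_m(\nu)^{-\varepsilon}$ and $n^\varepsilon$. The constants are large, so the results do not establish an advantage at small $n$. Non-separable payoffs and sparse comparison graphs remain open.

## References

Aiyer, S. and H. Shao (2026). How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795.

Bertsimas, D., V. Gupta, and N. Kallus (2018). Data-driven robust optimization. *Mathematical Programming 167*.

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

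Braverman, M. and E. Mossel (2008). Noisy sorting without resampling. In *SODA*. arXiv:0707.1051.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics 39*.

Eremenko, A. and P. Yuditskii (2007). Uniform approximation of sgn $x$ by polynomials and entire functions. *Journal d'Analyse Mathématique 101*.

*Estimating majority-vote accuracy and other threshold metrics from few answers: Minimax rates.* arXiv:2612.48663.

Gao, C., Y. Shen, and A. Y. Zhang (2021). Uncertainty quantification in the Bradley–Terry–Luce model. arXiv:2110.03874.

Geissmann, B., S. Leucci, C.-H. Liu, and P. Penna (2025). An optimal sorting algorithm for persistent random comparison faults. arXiv:2508.19785.

Gupta, V. (2019). Near-optimal Bayesian ambiguity sets for distributionally robust optimization. *Management Science 65*.

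Gupta, V. and P. Rusmevichientong (2021). Small-data, large-scale linear optimization with uncertain objectives. *Management Science 67*.

Karlin, S. and W. J. Studden (1966). *Tchebycheff Systems*. Interscience.

Latała, R. and K. Oleszkiewicz (1994). On the best constant in the Khinchin–Kahane inequality. *Studia Mathematica 109*.

Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

Leiner, J., B. Duan, L. Wasserman, and A. Ramdas (2021). Data fission: Splitting a single data point. arXiv:2112.11079.

Mao, C., J. Weed, and P. Rigollet (2018). Minimax rates and efficient algorithms for noisy sorting. In *ALT*.

Polyanskiy, Y. and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Van Parys, B. P. G., P. Mohajerin Esfahani, and D. Kuhn (2021). From data to decisions: Distributionally robust optimization is optimal. *Management Science 67*.

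Ye, K. (2026). Variance-adaptive confidence regions for fixed-benchmark binomial mixtures, with application to LLM evaluation. arXiv:2611.21266.

Zeng, J., S. Wang, and Q.-C. He (2022). Decision analytics with rank uncertainty. Working paper.

## A Electronic Companion

### A.1 Proofs of the Lemmas

**Lemma 1**

*Proof.* (a) On $C(\mathcal J)$, define the sublinear functional

$$N(f)=\inf\Big\{\int P\,d\bar\nu:\ P\ge f\text{ on }\mathcal J,\ \deg P\le m\Big\}.$$

A polynomial of degree at most $m$ majorizes $\operatorname{sgn}$ exactly when its odd and even parts form a bracket. Hence $N(\operatorname{sgn})=\lambda_m(\nu)$.

By the Hahn–Banach theorem, some linear functional is dominated by $N$ and equals $N$ at $\operatorname{sgn}$. It is positive, because $N(f)\le0$ when $f\le0$. It agrees with $\bar\nu$ on polynomials of degree at most $m$, because $N(\pm P)=\pm\int P\,d\bar\nu$. Its representing measure is the required $\mu$.

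(b) The best approximation $H$ can be taken odd. The bracket $(H,\Lambda_m)$ gives $\lambda_m(\nu)\le\Lambda_m$.

By duality, some signed measure $\chi$ on $\mathcal J$ of total variation one annihilates all polynomials of degree at most $m$ and has $\int\operatorname{sgn}d\chi=\Lambda_m$. Let $\nu$ be the image of $|\chi|$ under $t\mapsto|t|$. Every bracket satisfies

$$\Lambda_m=\int(\operatorname{sgn}-H)\,d\chi\le\int\Gamma\,d\nu .$$

(c) Suppose $m\ge\iota(\nu)$. Form a product $G$ with one factor for each support point $a$. The factor is $(t^2-a^2)^2$ if $\gamma<a<1$, is $t^2-\gamma^2$ if $a=\gamma$, and is $1-t^2$ if $a=1$. Then $G$ is even, nonnegative on $\mathcal J$, and of degree $\iota(\nu)$.

Let $H$ be the Hermite interpolant of $\operatorname{sgn}$ at the zeros of $G$, counted with multiplicity. It has degree below $\iota(\nu)$ and is odd by uniqueness. The ratio $(H-\operatorname{sgn})/G$ extends continuously to $\mathcal J$. Hence $(H,CG)$ is a bracket for large $C$.

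Now suppose $m<\iota(\nu)$. A polynomial of degree at most $m$ that is nonnegative on $\mathcal J$ and has zero $\bar\nu$-integral has at least $\iota(\nu)$ zeros with multiplicity, so it vanishes identically. By compactness, there is $c>0$ with $\int\Gamma\,d\bar\nu\ge c\max_{\mathcal J}\Gamma$ for all polynomials $\Gamma$ of degree at most $m$ that are nonnegative on $\mathcal J$. Every bracket has $\max_{\mathcal J}\Gamma\ge\Lambda_m>0$. Thus $\lambda_m(\nu)>0$.

(d) If $m$ is even, take $H_1=H$. Let $m=2s+1$, and write $H(t)=tP(t^2)$ and $\Gamma(t)=g(t^2)$, where $\deg P,\deg g\le s$. With $f(u)=u^{-1/2}$, we have $|P-f|\le g/\gamma$ on $[\gamma^2,1]$. It suffices to find $P_1$ of degree below $s$ with $|P_1-f|\le\kappa g$ on this interval, and to set $H_1(t)=tP_1(t^2)$.

By Helly's theorem in $\mathbb R^s$, it suffices to do this on any $s+1$ distinct points $y_0,\dots,y_s$. Put

$$\omega(u)=\prod_j(u-y_j),\qquad \Sigma=\sum_j\frac{g(y_j)}{|\omega'(y_j)|}.$$

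The only constraint on the residuals $(f-P_1)(y_j)$ is that their divided difference equals $f[y_0,\dots,y_s]$. So we need $|f[y_0,\dots,y_s]|\le\kappa\Sigma$.

Choose $y_*\in[\gamma^2,1]$ at distance at least $\rho=(1-\gamma^2)/(m+1)$ from every $y_j$. The divided differences of $g$ and $P$ on these $s+2$ points vanish. For $g$, this gives $g(y_*)/|\omega(y_*)|\le\Sigma/\rho$. For $P$, it then gives

$$|f[y_0,\dots,y_s,y_*]|=|(f-P)[y_0,\dots,y_s,y_*]|\le\frac{2\Sigma}{\gamma\rho}.$$

From $f(u)=\frac2\pi\int_0^\infty(u+z^2)^{-1}dz$ we obtain

$$|f[y_0,\dots,y_s]|=\frac2\pi\int_0^\infty\prod_j(y_j+z^2)^{-1}dz .$$

At least half of this integral comes from $[0,1]$, by the substitution $z\mapsto1/z$ and the inequality $1+y_jz^2\ge y_j+z^2$ for $z\le1$. Adding the node $y_*$ multiplies the integrand by a positive factor that is at least $1/2$ on $[0,1]$. Hence

$$|f[y_0,\dots,y_s]|\le4\,|f[y_0,\dots,y_s,y_*]|\le\kappa\Sigma. \qquad\square$$

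**Lemma 2**

*Proof.* For $i<j$, the signs $Z'_{ij}$ are independent with means at least $\gamma/2$. Let $\mathcal E(k,u)$ be the event that both of the following hold.

(i) For every ordering of a subset of $I(k,u)$ with at least $Ku$ inversions, the sum of $Z'_{ij}$ over its inverted pairs $i<j$ is positive.

(ii) For all $i<j$ in $I(k,u)$ with $j-i\ge u/2$, both $\sum_{i<l\le j}Z'_{il}$ and $\sum_{i\le l<j}Z'_{lj}$ are at least $\gamma u/8$.

There are at most $2^{21u}$ subsets. By inversion tables, the number of orderings of a given subset with $t$ inversions is at most

$$\binom{t+21u}{21u}\le e^{at}(1-e^{-a})^{-21u},\qquad a=\gamma^2/16 .$$

By Hoeffding's inequality, each ordering violates (i) with probability at most $e^{-2at}$. Summing over $t\ge Ku$ shows that (i) fails with probability at most $e^{-u}$, for a large enough $K=K(p)\ge1$. Hoeffding's inequality also shows that (ii) fails with probability at most $(21u)^2e^{-\gamma^2u/64}$. This gives $C_0$ and $c_0$.

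Choose $u_0$ so that $\gamma u/8>4\sqrt{Ku}$ for all $u\ge u_0$. Both conditions are vacuous for $u>n^2$, so $u_k$ is finite.

We use downward induction on the scale. Statement (a) is trivial for $u\ge n$. Let $u\ge u_k$, and suppose (a) holds at $u$ and at all larger scales. We prove (b) and (c) at $u$, and (a) at $u/2$.

For (b), let $|i-k|>10u$, and take the least scale $u'$ with $|i-k|\le10u'$. Then $|\sigma(i)-i|\le u'<|i-k|/5$, which gives (b).

For (c), consider the candidates in $\sigma$-positions $[k-8u,k+8u]$. By (b), they lie in $I(k,u)$. Sorting them correctly in place cannot increase the score, so by (i) they have fewer than $Ku$ inversions.

The two sets in (c) have equal size because $\sigma$ is a bijection. Their members lie in $I(k,u)$ by (b), so their $\sigma$-positions are within $u$ of $l$ by (a). Each member of one set is inverted with each member of the other. Hence $t_l^2<Ku$.

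Finally, let $|i-k|\le5u$ and suppose $j=\sigma(i)>i+u/2$. By (a), $j\le i+u$. The set of candidates in $\sigma$-positions $[i,j]$ differs from $\{i,\dots,j\}$ in at most $2t_{i-1}+2t_j\le4\sqrt{Ku}$ elements. By (ii), moving candidate $i$ up to position $i$ raises the score by at least

$$2\big(\gamma u/8-4\sqrt{Ku}\big)>0 .$$

This contradicts optimality. The case $\sigma(i)<i-u/2$ is symmetric. $\square$

**Lemma 3**

*Proof.* The choice of $u_0$ gives $q\le3w$. There are at most $6w$ variables, of which at most $2q$ are central. So the degree is at most $2q+2r=d$. By Möbius inversion, a coefficient of degree $l$ has magnitude at most $2^l$. The coefficient sum is therefore at most $\sum_{l\le d}\binom{6w}{l}2^l\le L$.

Let $w\ge u_k$, and label candidates by true rank. Lemma 2(a,b) gives $|i-k|\le2w$. It also shows that $\sigma(j)<k-3w$ implies $j<i$, and that $\sigma(j)>k+3w$ implies $j>i$. Counting the candidates ahead of $i$ gives

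$$i=k+\mathbf 1\{\sigma(i)>k\}-A+B. \tag{9}$$

If $i>k$, every left $j$ with $D_j=1$ satisfies $\sigma(j)\le k<j$, so $A\le t_k\le r$. Similarly, $i\le k$ implies $B\le r$. Together with (9), this shows that $F(D)=\mathbf 1\{i\le k\}$.

It remains to show that the deletion does not change the value. Write

$$F=\sum_SF_S\prod_{j\in S}D_j,$$

where $S$ ranges over sets of non-central variables and $F_S$ depends only on the central bits. If $A_0>r$ or $B_0>r$, then $F$ is constant in the non-central bits. In that case $F_S=0$ for every nonempty $S$.

Now suppose $A_0,B_0\le r$. If there is a non-central left candidate, then all $q$ positions in $(k-q,k]$ exist. At most $t_{k-q}\le r$ of their occupants have true rank at most $k-q$. If $i\le k-q$, the remaining $r+1$ or more occupants would all be behind $i$, giving $A_0>r$. Hence $i>k-q$.

Every non-central left $j$ with $D_j=1$ therefore satisfies $\sigma(j)\le k-q<j$. There are at most $t_{k-q}\le r$ such $j$. The same argument at $k+q$ shows that at most $r$ non-central right bits equal one. Thus every deleted monomial vanishes. $\square$

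We also need a standard bound on fluctuations.

**Lemma 4.** *Let $\mathcal S$ be a swap system, and let $X_s$, $s\in\mathcal S$, be independent with $|X_s|\le M$. Take either $f_s=\delta_s$ for all $s$, or $f_s=|\delta_s|$ for all $s$. Then $\Phi=\sup_x|\sum_s(X_s-\mathbb EX_s)f_s(x)|$ satisfies*

$$\mathbb E\Phi\le4MR,\qquad \mathbb P\big(\Phi>4MR(1+\sqrt y)\big)\le e^{-y}\quad(y>0).$$

*Proof.* Symmetrization costs a factor 2, removing the multipliers $X_s$ costs a factor $M$, and removing the absolute values costs a factor 2 (Ledoux and Talagrand 1991, Lemma 6.3 and Theorems 4.4 and 4.12). This bounds the mean.

By (3), $\Phi$ is a convex $\sqrt2R$-Lipschitz function of $(X_s)$. A convex 1-Lipschitz function of independent $[0,1]$ variables exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$ (Boucheron et al. 2013, Theorem 6.10). Rescaling gives the tail bound. $\square$

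### A.2 Proofs of the Main Results

**Proposition 1**

*Proof.* Constants $C$ depend only on $p$. Factors $n^{o(1)}$ depend only on $n,p,m,\alpha$. Note that $\log L=O(\sqrt w\log w)$ and $w_n=O(\log n)$. In Steps 1–4, the array $\theta$ is fixed.

*Step 1: the polynomial surrogate.* Put $\Delta_{ik}=c_i(k,x)-c_i(k+1,x)$ and

$$T_{ik}=\mathbf 1\{\pi^*(i)\le k\}-\mathbf 1\{\sigma(i)\le k\}.$$

Telescoping gives $h(\pi^*,x)-h(\sigma,x)=\sum_{k<n}\sum_i\Delta_{ik}T_{ik}$. Since $\sum_iT_{ik}=0$ and $\delta_{ijk}=\Delta_{ik}-\Delta_{jk}$,

$$h(\pi^*,x)=h(\sigma,x)+\sum_{k<n}\ \sum_{i:\sigma(i)\ne k}a_{ik}(x)T_{ik}. \tag{10}$$

Let $h_w$ be (6) with the true bits $D$ in place of $\hat D$. Put $\mathrm{Err}_w=\sup_x|h_w(x)-h(\pi^*,x)|$. If $u_k\le w$, the $k$-th terms of $h_w$ and (10) agree, by Lemmas 2(c) and 3.

Otherwise $u_k=2u$ for a scale $u\ge w$, and $\mathcal E(k,u)$ fails. Label candidates by true rank. By Lemma 2(b), all candidates with a nonzero contribution to either $k$-th term lie in $I(k,2u)$, and so does $\sigma^{-1}(k)$. Hence

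$$\mathrm{Err}_w\le2L\sum_{\text{scales }u\ge w}\ \sup_x\sum_k\mathbf 1\{\mathcal E(k,u)\text{ fails}\}\sum_{i\ne j\in I(k,2u)}|\delta_{ijk}(x)| .$$

For each $u$, partition the triples according to $(i-k,\ j-k,\ k\bmod50u)$. This gives at most $Cu^3$ swap systems, and the indicators within each system are independent.

By Lemma 4, the expected supremum for one system is at most $C_0e^{-c_0u}V+4R$. By a union bound, it is also at most $nC_0e^{-c_0u}V$. Use the first bound for $u\le w_n$. Use the second for $u>w_n$, where $n\le e^{c_0u/4}$. Since $L$ is subexponential in $w$,

$$\mathbb E\,\mathrm{Err}_w\le Ce^{-c_1w}V+n^{o(1)}R\qquad(w\le w_n). \tag{11}$$

*Step 2: bias.* Let $\mathbb E'$ denote expectation given $\theta$ and $Z'$. Under this conditioning, $\sigma$ is fixed and the data of distinct pairs are independent. For one pair, $\mathbb P(Z'=z\mid Z)=(1+zZ_1/2)/2$. Bayes' rule therefore gives, for $\deg P\le m$,

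$$\mathbb E'\,\frac{P[Z]}{1+zZ_1/2}=\frac{P(\theta)}{1+z\theta/2}.$$

It follows that $\mathbb E'\hat H_{ij}=H(\theta_{ij})$ and

$$|\mathbb E'\hat D_j-D_j|\le\Gamma(\theta_{ij})\le\mathbb E'\hat\Gamma_{ij}.$$

By multilinearity and independence, $\mathbb E'Q_{ik}(\hat D)=Q_{ik}(\mathbb E'\hat D)$. Every mixed partial derivative of $Q_{ik}$ at a Boolean point has magnitude at most $L$. Taylor expansion at $D$ gives

$$|\mathbb E'Q_{ik}(\hat D)-Q_{ik}(D)|\le L\sum_{1\le|S|\le d}\ \prod_{j\in S}\mathbb E'\hat\Gamma_{ij}=\mathbb E'b_{ik}.$$

Put $\Phi_1=\sup_x|\tilde h-\mathbb E'\tilde h|$ and $\Phi_2=\sup_x|\tilde b-\mathbb E'\tilde b|$. Then, for all $x$,

$$|\tilde h(x)-h(\pi^*,x)|\le\tilde b(x)+\mathrm{Err}_w+\Phi_1+\Phi_2. \tag{12}$$

*Step 3: fluctuations.* For brackets in $\mathcal B_n$, the quantities $|\hat D_j|$ and $|\hat\Gamma_{ij}|$ are at most $3(m+1)\log n$. Since $d=O(\sqrt{\log n})$, all $|Q_{ik}(\hat D)|$ and $|b_{ik}|$ are bounded by a common deterministic $M=n^{o(1)}$.

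Partition $\mathcal T_w$ according to $(\sigma(i)-k,\ k\bmod(6w+1))$. There are at most $14w^2$ classes. Within a class, the position windows $[k-3w,k+3w]$ are disjoint. The statistics in a class are therefore conditionally independent, and the triples $(i,\sigma^{-1}(k),k)$ form a swap system.

By Lemma 4, each of $\Phi_1$ and $\Phi_2$ has mean at most $56w^2MR$. Each exceeds $56w^2MR(1+\sqrt y)$ with probability at most $14w^2e^{-y}$.

*Step 4: validity.* There are polynomially many choices of scale and bracket. Take $y$ to be a large multiple of $\log n$. Then, except with probability $\alpha/2$, we have $\Phi_1+\Phi_2\le n^{o(1)}R$ for all choices.

By Markov's inequality, $\mathrm{Err}_w$ exceeds $4w/\alpha$ times the bound (11) with probability at most $\alpha/(4w)$. These probabilities sum to at most $\alpha/2$ over the scales.

Choose $C_*$ and $\xi_n$ so that $\tau_w$ dominates the sum of these two thresholds. Then (12) proves (a).

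*Step 5: conservatism.* Now let the margins be independent, and use the bracket in (b). Let $w$ be the least scale that is at least $c_1^{-1}\log(1/\ell)$. Then $w\le w_n$, $e^{-c_1w}\le\ell$ and $w\le C\log(e/\ell)$.

Let $\mathbb E''$ denote expectation given $Z'$ only. Distinct pairs are again conditionally independent, and Bayes' rule gives

$$0\le\mathbb E''\hat\Gamma_{ij}=\frac32\cdot\frac{\mathbb E\,\Gamma(\theta_{ij})}{1+Z'_{ij}\,\mathbb E\theta_{ij}/2}\le3\ell .$$

The partition in Step 3 gives $\sum_{\mathcal T_w}|a_{ik}(x)|\le14w^2V$. Since $w\ell\le C$,

$$\sup_x\mathbb E''\tilde b(x)\le14w^2L\big((1+3\ell)^{6w}-1\big)V\le Cw^3L\,\ell V\le C(p,\varepsilon)\,\ell^{1-\varepsilon}V .$$

The argument of Step 3 also gives $\mathbb E\sup_x|\tilde b-\mathbb E''\tilde b|\le n^{o(1)}R$. By (12),

$$\operatorname{gap}(\hat h)\le2\sup_x|\tilde b(x)|+\mathrm{Err}_w+\Phi_1+\Phi_2+\tau_w .$$

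The right side also bounds $\sup_x|\tilde h(x)-h(\pi^*,x)|$. Taking expectations proves (b). $\square$

**Theorem 1**

*Proof.* Write $\lambda=\lambda_m(\nu)$.

*Upper bound.* By Lemma 1(c,d), some bracket with $\deg H\le m-1$ has $\int\Gamma\,d\nu\le Cm\lambda$, where $C=C(p)$. This includes the case $\lambda=0$. Round its coefficients to $n^{-1}\mathbb Z$ and add $(m+1)/n$ to $\Gamma$. For $n\ge n_0(p,m,\nu)$, the result belongs to $\mathcal B_n$. The trivial bracket $(0,1)$ belongs to $\mathcal B_n$ for every $n\ge3$. So Proposition 1 applies with

$$\ell=\min\{1,\ Cm\lambda+2(m+1)/n\}.$$

If $\lambda>0$, then Lemma 1(b) and (4) give $m\le C(p)\log(e/\lambda)$. Hence

$$(Cm\lambda)^{1-\varepsilon/2}\le C(p,\varepsilon)\lambda^{1-\varepsilon}.$$

By (3), $n^{-1+\varepsilon/2}V\le R$. Proposition 1 with $\varepsilon/2$ now gives the upper bound. For $n<n_0$, use the trivial bracket and $V\le\sqrt{n_0}R$.

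*A family of priors.* Fix a swap system $\mathcal S$. For $\zeta\in\{\pm1\}^{\mathcal S}$, define a rank $\pi_\zeta$ as follows. For each $s=(i,j,k)$, it places $(i,j)$ at $(k,k+1)$ if $\zeta_s=1$ and at $(k+1,k)$ otherwise. The other candidates have fixed positions. Then

$$h(\pi_\zeta,x)=\bar h(x)+\tfrac12\sum_s\zeta_s\delta_s(x)$$

for a fixed function $\bar h$. Only the pairs in $\mathcal S$ change their relative order as $\zeta$ varies.

For a law $\mu$ on $\mathcal J$, let $\mathbb P_\mu$ be the following experiment. For each $s=(i,j,k)$, draw $\theta_{ij}$ independently from $\mu$ and put $\zeta_s=\operatorname{sgn}\theta_{ij}$. Take $\pi^*=\pi_\zeta$, and draw all other margins independently from $\nu$.

The law of the data depends on $\mu$ only through its first $m$ moments. Under $\mathbb P_{\bar\nu}$, the margins are independent with law $\nu$ and independent of the rank. It therefore suffices to bound the expected gap of a valid certificate under $\mathbb P_{\bar\nu}$.

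*The term $\lambda V$.* Choose $\mathcal S$ and $x$ attaining $V$. By exchanging $i$ and $j$ where necessary, assume that every $\delta_s(x)\ge0$. Put $\varrho=(\sum_s\delta_s(x)^2)^{1/2}$, which is at most $\sqrt2R$. Let $\mu$ be the reflection of the measure in Lemma 1(a), so that $\int\operatorname{sgn}d\mu=-\lambda$.

Under $\mathbb P_\mu$, validity and Chebyshev's inequality give

$$\hat h(x)\le\bar h(x)-\lambda V/2+\varrho$$

with probability at least $3/4-\alpha$. The data have the same law under $\mathbb P_{\bar\nu}$, so the same statement holds there.

Under $\mathbb P_{\bar\nu}$, we also have $h(\pi^*,x)\ge\bar h(x)-\varrho$ with probability at least $3/4$. Thus the gap is at least $\lambda V/2-2\varrho$ with probability at least $2/5$. Its mean is at least $\lambda V/5-2R$.

*The term $R$.* Choose $\mathcal S$ attaining $R$, and work under $\mathbb P_{\bar\nu}$. Let $\zeta'$ be a conditionally independent copy of $\zeta$ given the data and $\hat h$. The event

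$$\mathcal V=\{\hat h\le h(\pi_{\zeta'},\cdot)\}$$

has probability at least $1-\alpha$. On this event the gap is at least $\phi((\zeta-\zeta')/2)$, where $\phi(y)=\sup_x(\sum_sy_s\delta_s(x))_+$.

The function $\phi$ is convex. Conditioning on the data, $\hat h$ and $\zeta'$ gives

$$\mathbb E\operatorname{gap}(\hat h)\ge\mathbb E[\mathbf 1_{\mathcal V}\,\phi(\psi)],\qquad \psi_s=-\zeta'_s\,\mathbb P(\zeta_s\ne\zeta'_s\mid\text{data},\zeta').$$

The coordinates $\psi_s$ are independent and symmetric, and $|\psi_s|\ge\beta$.

Condition on their magnitudes and put $Y=\max\{\phi(\psi),\phi(-\psi)\}$. This is the norm of a Rademacher sum. Contraction gives $\mathbb EY\ge\beta R$, and the Khintchine–Kahane inequality gives $\mathbb EY^2\le2(\mathbb EY)^2$ (Latała and Oleszkiewicz 1994). By the Paley–Zygmund inequality, $\mathbb P(Y\ge\beta R/10)\ge0.4$.

By symmetry, $\mathbb P(\phi(\psi)\ge\beta R/10)\ge0.2$. Since $\alpha\le0.1$, the expected gap is at least $\beta R/100$. $\square$

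**Corollary 1**

*Proof.* When $\beta>0$, the two lower bounds of Theorem 1 together give $\Pi\ge c(\lambda V+R)$ for some $c=c(\beta)>0$. Lemma 1(c) decides whether $\lambda=0$. For the upper bounds, apply Proposition 1 as in the preceding proof when $\lambda=0$, and with the trivial bracket otherwise. $\square$

**Theorem 2**

*Proof.* Choose $\mathcal S$ and $x$ attaining $V$, with every $\delta_s(x)\ge0$. Let $h^\zeta$ be the relabelling that exchanges $i$ and $j$ for each $s=(i,j,k)$ with $\zeta_s=-1$. Then

$$h^\zeta(\pi_\zeta,x)-h^\zeta(\pi_{\zeta'},x)=\sum_s\delta_s(x)\mathbf 1\{\zeta_s\ne\zeta'_s\}.$$

Under $\mathbb P_{\bar\nu}$, let $\zeta'$ be a conditionally independent copy of $\zeta$ given the data and $U$. Then $\pi_{\zeta'}\in U$ with probability at least $1-\alpha$. On this event, the displayed sum is a lower bound on the gap for payoff $h^\zeta$ and true rank $\pi_\zeta$.

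Given the data, $U$ and $\zeta'$, the sum has mean at least $\beta V$. The average over $\zeta$ of the expected gap is therefore at least $(1-\alpha)\beta V$. Some $\zeta$ attains this bound. $\square$

**Theorem 3**

*Proof.* For the lower bounds, use the swap system $\{(2s-1,2s,2s-1):s\le n'\}$, where $n'=\lfloor n/2\rfloor$.

*Lower bound for two-stage rules.* Let all accuracies equal $p$, and let $\zeta$ be uniform. Use Example 1 with $\pi_0=\pi^*=\pi_\zeta$ and $f=e_mn/3$. The first stage does not see $\pi_0$.

Select $P\in\mathcal A$. Let $X_s$ be the $P$-probability that pair $s$ is ordered contrary to $\zeta_s$. A reversed pair contains a displaced candidate, so the rule values the plan at no more than $-\sum_sX_s$.

Given the data and $P$, the $X_s$ are independent and lie in $[0,1]$. Each has conditional mean at least the smaller of the two posterior probabilities of $\zeta_s$. These smaller probabilities are independent with mean $e_m$. By Chebyshev's inequality, $\sum_sX_s>f$ with probability $1-o(1)$. The rule then outsources, although the plan has true payoff zero. Its expected regret is at least $(1/3-o(1))e_mn$.

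*Upper bound for two-stage rules.* Let $\hat\pi$ be the RMLE computed from all comparisons, and label candidates by true rank. Split $\{1,\dots,n\}$ at every $l$ for which $\hat\pi$ preserves $\{1,\dots,l\}$. A resulting block with $t$ inversions has length at most $t+1$, because its inversion graph is connected. For a given left endpoint, the number of possible ordered blocks with $t$ inversions is at most

$$\sum_{l\le t+1}\binom{t+l-1}{t}=\binom{2t+1}{t+1}\le4^t .$$

Each block scores at least as well as its true order. For a given ordered block, the Chernoff bound shows that this has probability at most $z^t$, where $z=(4p(1-p))^{m/2}$. For large $m$, the expected number of inversions is therefore at most

$$n\sum_{t\ge1}t(4z)^t=O(nz).$$

An adjacent swap changes a Lipschitz payoff by at most 2. So the plug-in regret is at most four times the number of inversions. This proves the first rate in (b).

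*Lower bound for all rules.* By Lemma 1(a,b), there is a law $\mu$ on $\mathcal J$ with $\int\operatorname{sgn}d\mu=\Lambda_m$ whose first $m$ moments equal those of its reflection $\mu^-$. Use Example 1 with $\pi_0=\pi_{(1,\dots,1)}$ and $f=n'$. The advantage of the plan over outsourcing is $\sum_s\zeta_s$.

This advantage has mean $\Lambda_mn'$ under $\mathbb P_\mu$ and mean $-\Lambda_mn'$ under $\mathbb P_{\mu^-}$. Its variance is at most $n'$ in both cases. The data have the same law under the two priors. Under one of them, any rule therefore picks the worse decision with probability at least $1/2-o(1)$. Its expected regret is at least $(1/4-o(1))\Lambda_mn$.

*Upper bounds for all rules.* A maximizer of $\tilde h$ has regret at most $2\sup_x|\tilde h(x)-h(\pi^*,x)|$. Here $V\le n$ and $R=O(\sqrt n)$.

For (a), round the bracket displayed after Lemma 1, as in the proof of Theorem 1. Proposition 1(b) applies with $\ell=O(1/n)$ and gives expected regret at most $n^{1/2+o(1)}$.

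For (b), round the bracket formed by the best odd approximation of degree at most $m-1$ and the constant $\Lambda_{m-1}$. Proposition 1(b) applies to every accuracy array, with $\ell=\Lambda_{m-1}+O(1/n)$. The upper limit of the expected regret divided by $n$ is therefore at most $C(p,\varepsilon)\Lambda_{m-1}^{1-\varepsilon}$ for every $\varepsilon\in(0,1)$. With (4), this proves the second rate in (b). $\square$
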